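# Resilient Sensor Selection over Matroid Constraints: A Sharp Threshold and Optimal Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer selects $\alpha$ sensors to estimate a $d$-dimensional state. An attacker sees the selection and removes $\beta$ of them. The known guarantees for estimation criteria in this game depend on curvature or similar parameters, and can be arbitrarily weak already for $d=2$. We determine the approximability of the game without such parameters. It changes abruptly at $\alpha=\beta d$. Below this threshold, even an exponentially small ratio is NP-hard to achieve. Above it, up to lower-order terms, the optimal polynomial-time ratio for the determinant criterion is exactly $e^{-1/e}\approx0.692$. For the mean square error and the sensing cost of LQG control it is $\Theta(1/d)$. One deterministic algorithm attains these ratios with one selection. It does not use the criterion or the number of removals, and it competes even with a designer who knows the attack in advance. It applies to every matroid whose girth is above the threshold. We also treat attacks constrained by a partition matroid, and we give a bicriteria approximation scheme for arbitrary matroids.

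## I. Introduction

Consider the following design questions:

- (*Control*) *Sensor scheduling*: Which sensors should feed a Kalman filter at each time, if some will be jammed?
- (*Robotics*) *Landmark selection*: Which landmarks should a robot track, if some will be hidden?
- (*Optimization*) *Experiment design*: Which experiments should be run, if some results will be withdrawn?

In each case, an element $v$ of a ground set $\mathcal V$ contributes a $d\times d$ information matrix $H_v\succeq0$. Given a prior $H_0\succ0$, a set $\mathcal S$ is evaluated by
$$f(\mathcal S)=\Phi(J(\mathcal S)),\qquad J(\mathcal S)=H_0+\sum_{v\in\mathcal S}H_v,\tag{1}$$
where $\Phi$ is a criterion such as the determinant or the reciprocal of the mean square error. Tzoumas, Jadbabaie, and Pappas [1] model such questions by the game
$$\max_{\mathcal A\in\mathcal I}\ \ \min_{\mathcal B\subseteq\mathcal A,\ \mathcal B\in\mathcal I'}\ f(\mathcal A\setminus\mathcal B),\tag{2}$$
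where the matroids $\mathcal I$ and $\mathcal I'$ constrain the designer and the attacker. They prove the ratio $(1-c_f)^3$ for monotone $f$ with total curvature $c_f$, and they apply their algorithm to sensor selection for LQG control. They present their bounds as a step towards separating the objectives that can be approximated well from those that cannot.

We carry out this separation for the objectives in eq. (1). The deciding quantity is the *redundancy* $\alpha/(\beta d)$.

The cardinality-constrained game originates in [2]. Constant ratios are known for submodular $f$ and few removals [3], [4], and parameter-dependent ratios are known for non-submodular $f$ [5]. The function $\log\det J$ is submodular, but a constant ratio for it gives no bounded ratio for the determinant or for the estimation error.

Without attacks, the standard criteria admit the ratio $1-\delta$ for rank-one sensors when $\alpha=\Omega(d/\delta^2)$ [6]. Matroid constraints are treated in [7], [8], and A- and E-optimal design are inapproximable under general partition constraints [9]. With attacks, Bentert et al. [10] study smallest sets that keep full rank after $\beta$ removals. These have at most $(\beta+1)d$ elements and are NP-hard to find. Designs that account for sensor failures are computed in [11]. Composable coresets [12] also hedge against unknown data, but they permit a second selection step. To our knowledge, no ratio independent of the matrices $H_v$ was known for eq. (2) with the determinant or mean square error criteria.

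**Contributions.** The results are as follows.

- (*Algorithm*) For redundancy $\rho>1$, one selection has ratio $e^{-1/e}$ for the determinant and ratio $(1-1/\rho)/d$ for every criterion, up to terms that vanish as $d$ and $\alpha/(d\log d)$ grow (Theorem 1).
- (*Optimality*) Unless P = NP, the threshold $\rho=1$, the constant $e^{-1/e}$, and the order $1/d$ cannot be improved (Theorem 2).
- (*Other matroids*) The guarantees extend to partition-matroid attacks. For an arbitrary selection matroid, one can come arbitrarily close to the optimal value under $O(d(\beta+\log d))$ removals (Theorem 3).
- (*Control*) For Kalman filtering and LQG control, the ratio does not depend on the horizon, the dynamics, or the noise levels (Corollary 1).

**Organization of the rest of the paper.** Section II states the problem. Section III gives the algorithm, and Section IV gives its guarantees and the matching hardness results. Section V treats LQG control, and Section VI concludes. The theorems are proved in the appendices.

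**Notation.** Sets are written in calligraphic letters, and $n=|\mathcal V|$. We write $H(\mathcal S)=\sum_{v\in\mathcal S}H_v$, and $w(\mathcal S)=\sum_{v\in\mathcal S}w_v$ for a vector $w$. The semidefinite order is $\preceq$, and $I$ is the identity matrix. The base polytope $\mathcal P$ is the convex hull of the indicator vectors of the bases of $(\mathcal V,\mathcal I)$.

## II. Resilient Sensor Selection over Matroid Constraints

**Definition 1 (Criterion).** A *criterion* is a non-negative function $\Phi$ on positive definite matrices that is non-decreasing in the order $\preceq$ and satisfies $\Phi(cX)\ge c\,\Phi(X)$ for $0<c\le1$.

**Determinant criterion.** The function $\Phi_D(X)=(\det X)^{1/d}$ determines the volume of the confidence ellipsoid and the entropy of a Gaussian posterior.

**Error criteria.** The function $\Phi_A(X)=1/\operatorname{tr}(X^{-1})$ is the reciprocal of the mean square error. The function $\Phi_E(X)=\lambda_{\min}(X)$ is the reciprocal of the error variance in the worst direction. They satisfy
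$$\Phi_E/d\le\Phi_A\le\Phi_E\le\Phi_D.\tag{3}$$

**Problem 1 (Resilient sensor selection).** The inputs are:

- a matroid $(\mathcal V,\mathcal I)$, given by an independence oracle;
- a matroid $(\mathcal V,\mathcal I')$ that, as in [1], is either uniform of rank $\beta$ or a partition matroid with the same parts as $(\mathcal V,\mathcal I)$;
- rational matrices $H_0\succ0$ and $H_v\succeq0$ of any rank, and a criterion $\Phi$.

The task is to solve eq. (2) for the function $f$ in eq. (1).

Let $f^\star$ be the optimal value. A set $\mathcal A\in\mathcal I$ has *ratio* $c$ if $f(\mathcal A\setminus\mathcal B)\ge cf^\star$ for every $\mathcal B\in\mathcal I'$. As is usual in optimal design, we do not subtract $f(\emptyset)$. For $\Phi_A$, ratio $c$ therefore means that the error itself is at most $1/c$ times the optimal error.

**Remark 1 (The algorithm of [1] has no uniform ratio).** Let $d=2$, $\beta=1$, $\Phi=\Phi_D$, and $H_0=\lambda I$. Let $\mathcal I$ be uniform of any rank $\alpha\ge4$, and fix $L>\alpha$. The first coordinate has $\alpha$ sensors of precision $L^2$. The second has one sensor of precision $L$ and two of precision $1$. For small $\lambda$, the algorithm of [1] selects the sensor of precision $L$ and otherwise only sensors of the first coordinate. Its value after the attack tends to $0$ with $\lambda$, whereas $f^\star\ge L$.

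## III. Algorithm for Problem 1

### A. Intuition behind Algorithm 1

Remark 1 shows the danger of trusting a strong sensor. Algorithm 1 therefore caps the credit given to each sensor. It measures the strength of $v$ by $\ell_v=\operatorname{tr}(PH_v)$ for a matrix $P\succ0$, and it scales down every sensor whose strength exceeds a threshold $\theta$. It then seeks $P$ together with a basis of strongest sensors whose capped information is approximately $P^{-1}$.

*a) The capped information survives.* For a uniform matroid we take $\theta\approx d/\alpha$. In coordinates where $P=I$, an attack removes capped information of trace at most $\beta\theta$. This is less than $1$ when the redundancy exceeds $1$.

*b) The excess information is common to all designers.* Essentially every sensor above the threshold is selected. Whatever excess $N\succeq0$ survives the attack, no competitor has more of it. The comparison is thus between roughly $N+I$ and $N+Y$, where $\operatorname{tr}Y\le d$. Their determinants differ by at most $e^{d/e}$ in the competitor's favour, whatever $N$ is.

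Several ingredients are known. The capping is that of Huber-type estimators of scatter, whose breakdown point is also about $1/d$ [13]. Related reweightings occur in robust subspace recovery [14], which has an analogous threshold, and in row sampling [15]. A factor $d$ for D-optimal designs goes back to [16]. Hedging against an unknown addition appears for submodular functions in [17]. The rounding follows the method of [18], which [8] also uses.

### B. Description of steps in Algorithm 1

The algorithm has one parameter, an integer $\gamma>16d\ln(2d)$. For a uniform matroid, $\gamma=\alpha$. Set
$$\epsilon=\frac1{10\gamma},\qquad\xi=\frac\epsilon{10},\qquad\theta=\frac{(1+\epsilon)d}{\gamma}<1,$$
$$\Delta=\ln\det(H_0^{-1}J(\mathcal V)),\qquad R=3d+2\Delta+n,\qquad\eta=\frac1{2R},\qquad\zeta=\frac{\eta\theta\xi^2}4.$$
Let $h(\ell)=\ell$ for $0\le\ell\le\theta$, and $h(\ell)=\theta+\theta\ln(\ell/\theta)$ for $\ell>\theta$. This function is concave and differentiable. For the current $P\succ0$, define
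$$\ell_v=\operatorname{tr}(PH_v),\qquad u_v=h'(\ell_v)=\min\{1,\theta/\ell_v\},\qquad m_v=\min\{\ell_v,\theta\},$$
$$K_0=P^{1/2}H_0P^{1/2},\qquad K_v=u_vP^{1/2}H_vP^{1/2},\qquad E(x)=K_0+\sum_vx_vK_v-I.$$
Thus $\operatorname{tr}K_v=m_v\le\theta$. Finally, define the weights
$$w_v(x)=h(\ell_v)-\eta\operatorname{tr}(E(x)K_v).$$

> **Algorithm 1.** *Input:* $(\mathcal V,\mathcal I)$, the matrices $H_0,H_v$, and $\gamma$. *Output:* a basis $\mathcal A$.
>
> 1. Set $P\leftarrow J(\mathcal V)^{-1}$.
> 2. Find $x\in\mathcal P$ such that, for $w=w(x)$, every basis $\mathcal S$ satisfies $w(\mathcal S)\le w^\top x+\zeta$.
> 3. If $\|E(x)\|_F>\xi$, set $P\leftarrow P^{1/2}(I-\eta E(x))P^{1/2}$ and return to line 2.
> 4. Set $\mathcal T\leftarrow\{v:\ell_v>(1+\epsilon)\theta\}$.
> 5. If $\sum_{v\in\mathcal T}(1-x_v)>1/4$, set $\mathcal T\leftarrow\emptyset$.
> 6. Round $x$ to a basis $\mathcal A\supseteq\mathcal T$ by Lemma 2.

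Line 2 is implemented by repeated calls to the matroid greedy algorithm (Lemma 3). Line 3 increases $P$ in the directions where capped information is lacking. Line 5 has no effect under the hypothesis of Theorem 1.

## IV. Performance Guarantees for Algorithm 1

### A. Free matroids and the safety margin

**Definition 2 ($\gamma$-free matroid).** A matroid is *$\gamma$-free* if every set of at most $\gamma$ elements is independent, that is, if its girth exceeds $\gamma$.

A uniform matroid of rank $\alpha$ is $\alpha$-free. A partition matroid with capacities $\alpha_i$ is $(\min_i\alpha_i)$-free.

**Definition 3 (Rounding loss and safety margin).** Let
$$\sigma(\gamma)=4\sqrt{\frac{d\ln(2d)}\gamma},\qquad\mu(\gamma,\beta)=1-\frac{\beta d}\gamma-\sigma(\gamma).$$

The margin is positive once $\gamma\ge d\big(\beta+O(\sqrt{\beta\ln(2d)}+\ln(2d))\big)$.

### B. Performance analysis for Algorithm 1

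**Theorem 1 (Performance of Algorithm 1).** *Let $(\mathcal V,\mathcal I)$ be $\gamma$-free. Write $\sigma=\sigma(\gamma)$, and suppose $\mu=\mu(\gamma,\beta)>0$.*

1. *(Approximation performance) For every $\mathcal S\in\mathcal I$ and every $\mathcal B\subseteq\mathcal V$ with $|\mathcal B|\le\beta$, the output $\mathcal A$ satisfies*
$$\Phi_D(J(\mathcal A\setminus\mathcal B))\ge(1-\sigma)\,\mu^{1/d}\,e^{-1/e}\ \Phi_D(J(\mathcal S\setminus\mathcal B)),\tag{4}$$
$$J(\mathcal A\setminus\mathcal B)\succeq\frac\mu d\,J(\mathcal S\setminus\mathcal B).\tag{5}$$
*In particular, against $\beta$ removals, $\mathcal A$ has ratio $(1-\sigma)\mu^{1/d}e^{-1/e}$ for $\Phi_D$ and ratio $\mu/d$ for every criterion.*

2. *(Running time) Algorithm 1 is deterministic, and its running time is polynomial in $\gamma$ and the input size.*

The competitor $\mathcal S$ may depend on the attack $\mathcal B$. Also, the margin enters ineq. (4) only through its $d$-th root. For large $d$, the full constant $e^{-1/e}$ is therefore available just above the threshold.

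### C. Optimality of the guarantees

For a rational $\rho>0$, let $\mathcal C(\rho)$ be the class of instances in which $\mathcal I$ and $\mathcal I'$ are uniform of ranks $\alpha$ and $\beta$, every $H_v$ has rank one, and
$$\beta\ge d,\qquad\rho\le\frac\alpha{\beta d}\le\rho+\frac2d.$$

**Theorem 2 (Hardness).** *Fix $\rho$ and $\delta>0$. Unless P = NP, no polynomial-time algorithm attains any of the following ratios on all instances of $\mathcal C(\rho)$ with sufficiently large $d$:*

1. *ratio $2^{-n}$ for any one of $\Phi_D,\Phi_A,\Phi_E$, if $\rho<1$;*
2. *ratio $e^{-1/e}+\delta$ for $\Phi_D$, for any $\rho$;*
3. *ratio $(1+\delta)/d$ for $\Phi_A$ or for $\Phi_E$, if $\rho>1$.*

**Sharp threshold.** On $\mathcal C(\rho)$ we have $\sigma(\alpha)\to0$ and $\mu(\alpha,\beta)\to1-1/\rho$ as $d\to\infty$. If P ≠ NP, Theorems 1 and 2 thus give the following asymptotically optimal ratios.

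| Criterion | $\rho<1$ | $\rho>1$ |
|---|---|---|
| $\Phi_D$ | inapproximable | exactly $e^{-1/e}$ |
| $\Phi_A$, $\Phi_E$ | inapproximable | between $(1-1/\rho)/d$ and $1/d$ |

**The loss is due to the attacks.** At the same budgets $\alpha$, the problem without attacks has ratio $1-o(1)$ [6]. With attacks, no constant amount of extra redundancy recovers this ratio.

### D. Partition attacks and arbitrary matroids

**Theorem 3 (Other matroids).** *There is an absolute constant $C$ such that, for every $\delta\in(0,1/4)$, the following sets can be computed in time polynomial in $1/\delta$ and the input size.*

1. *(Partition attacks) Let $\mathcal I$ and $\mathcal I'$ have the same parts $\mathcal V_i$, with capacities $\alpha_i\le|\mathcal V_i|$ and $\beta_i$.*
   - *(a) If $\mu=\min_i\mu(\alpha_i,\beta_i)>0$: a set $\mathcal A\in\mathcal I$ that satisfies ineq. (5) for all $\mathcal S\in\mathcal I$ and $\mathcal B\in\mathcal I'$.*
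   - *(b) If $\alpha_i\ge Cd(\beta_i+\ln(2d))/\delta^2$ for all $i$: a set with ratio $(1-4\delta)e^{-1/e}$ for $\Phi_D$.*

2. *(Arbitrary matroids) Let $(\mathcal V,\mathcal I)$ be any matroid, $\Phi\in\{\Phi_D,\Phi_A,\Phi_E\}$, and $\gamma=\lceil Cd(\beta/\delta^2+\ln(2d)/\delta^3)\rceil$: a set $\mathcal A\in\mathcal I$ with*
$$\min_{|\mathcal B|\le\beta}f(\mathcal A\setminus\mathcal B)\ \ge\ (1-4\delta)\max_{\mathcal S\in\mathcal I}\min_{|\mathcal B|\le\gamma}f(\mathcal S\setminus\mathcal B).$$

Some relaxation is necessary in part 2, however large the rank is. Indeed, one can add unconstrained sensors with $H_v=0$ to the instances of Theorem 2's part 1.

## V. Application to Control-Aware Sensor Selection

Consider a linear Gaussian system with state $x_t\in\mathbb R^d$, $t=1,\dots,T$, whose initial and process-noise covariances are positive definite. Sensor $v$ measures $C_vx_t$ with independent noise of covariance $W_v\succ0$, so $H_v=C_v^\top W_v^{-1}C_v$. As recalled in [1, Section V], sensor selection for LQG control amounts to minimizing
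$$\operatorname{cost}(\mathcal S)=\sum_{t=1}^T\operatorname{tr}\big(M_t\Sigma_{t|t}(\mathcal S)\big),$$
where $M_t\succeq0$ and $\Sigma_{t|t}$ is the error covariance of the Kalman filter.

We allow two models. In the first, one set from a $\gamma$-free matroid is used at all times, $\beta$ sensors are removed, and $\mu=\mu(\gamma,\beta)$. In the second, $\alpha_t$ sensors are selected and $\beta_t$ are removed at each time $t$, and $\mu=\min_t\mu(\alpha_t,\beta_t)$.

**Corollary 1.** *In either model, if $\mu>0$, one can compute in polynomial time a feasible $\mathcal A$ such that*
$$\Sigma_{t|t}(\mathcal A\setminus\mathcal B)\preceq\frac d\mu\,\Sigma_{t|t}(\mathcal S\setminus\mathcal B)$$
*for all times $t$, feasible selections $\mathcal S$, and feasible attacks $\mathcal B$. Hence the worst-case cost of $\mathcal A$ is at most $d/\mu$ times the optimum.*

*Proof.* Let $\Pi\succ0$ be the precision matrix of the uncontrolled trajectory $(x_1,\dots,x_T)$. Choose $0<\lambda\le\lambda_{\min}(\Pi)$. Run Algorithm 1 with $H_0=\lambda I$, once in the first model and once per time in the second. If $\mathcal S_t$ is the set of sensors in use at time $t$, then $\Sigma_{t|t}$ is the $t$-th diagonal block of the inverse of
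$$(\Pi-\lambda I)+\operatorname{diag}\big(J(\mathcal S_1),\dots,J(\mathcal S_t),H_0,\dots,H_0\big).$$
By ineq. (5), and since $\mu/d\le1$, this matrix for $\mathcal A\setminus\mathcal B$ dominates $\mu/d$ times the one for $\mathcal S\setminus\mathcal B$. Inverting gives the claim. ∎

By Theorem 2's part 3, the order $d$ is optimal already for $T=1$ and $M_1=I$.

## VI. Concluding Remarks & Future Work

Resilient sensor selection becomes approximable when the number of selected sensors exceeds the number of removals times the state dimension. Beyond that point, the optimal ratios are $e^{-1/e}$ for the determinant and $\Theta(1/d)$ for the error criteria, regardless of curvature.

Three gaps remain. First, the threshold is sharp only when $\beta$ is large compared with $\log d$. Second, the bounds for the error criteria differ by the factor $1-1/\rho$. Third, our running-time bound is a polynomial of high degree, far above the $O(n^2)$ evaluations of [1].

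## Appendix A. Notation

Given the final matrix $P$ of Algorithm 1, we write $\widehat X=P^{1/2}XP^{1/2}$ and $\mathcal L=\{v:\ell_v\ge\theta\}$.

A sensor with *form* $z\mapsto g^\top z$ and *strength* $L$ has $H_v=Lgg^\top$. The symbol $2^{\mathrm{poly}}$ denotes a bound that is computable in polynomial time and has polynomially many bits. A positive definite integer matrix $X$ has $\det X\ge1$, and hence
$$\lambda_{\min}(X)\ge(\operatorname{tr}X)^{-d}.\tag{6}$$

## Appendix B. Preliminary lemmas

**Lemma 1.** *Let $N,Y\succeq0$ and $0\prec D\preceq I$. Suppose $\operatorname{tr}Y\le cd$, where $c\ge1$. Then*
$$\det(N+D)\ge\frac{\det D}{c^de^{d/e}}\det(N+Y),\qquad N+D\succeq\frac{\lambda_{\min}(D)}{cd}(N+Y).$$

*Proof.* For $F\succeq0$, the ratio $\det(X+F)/\det X=\det(I+F^{1/2}X^{-1}F^{1/2})$ is non-increasing in $X\succ0$. Hence $\det(N+D)\ge\det D\cdot\det(N+I)$.

Now let $F$ be the positive part of $Y/c-I$, so that $N+Y\preceq c(N+I+F)$. The same monotonicity gives
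$$\frac{\det(N+I+F)}{\det(N+I)}\le\det(I+F)=\prod_i\max\{1,\lambda_i(Y)/c\}\le e^{d/e},$$
where we used $\max\{1,\lambda\}\le e^{\lambda/e}$ for $\lambda\ge0$. This proves the first claim. The second follows from $N+D\succeq\lambda_{\min}(D)(N+I)$ and $Y\preceq cdI$. ∎

**Lemma 2.** *Let $K_0,K_v\succeq0$ be any matrices with $\operatorname{tr}K_v\le\theta$ for $v\in\mathcal V$, where $a=\sqrt{2\theta\ln(2d)}\le2/5$. Let $E(y)=K_0+\sum_vy_vK_v-I$. Suppose $x\in\mathcal P$ satisfies $\|E(x)\|_2\le\xi$ and $\sum_{v\in\mathcal T}(1-x_v)\le1/4$. Then one can find in polynomial time a basis $\mathcal A\supseteq\mathcal T$ with*
$$E(\mathbf 1_{\mathcal A})\succeq-\big(\xi+(2+\xi)a\big)I.$$

*Proof.* Deterministic pipage rounding [18], [19] has the following property. If $\Psi$ is concave on $\mathcal P$ along every direction $e_u-e_v$, it finds in polynomially many steps a basis $\mathcal A$ with $\Psi(\mathbf 1_{\mathcal A})\le\Psi(x)$.

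Put $s=a/(2\theta)$ and $c=s\xi+2s^2\theta(1+\xi)$, and define
$$W(y)=-sE(y)+2s^2\sum_vy_v(1-y_v)K_v^2,\qquad\Psi(y)=\frac{\operatorname{tr}e^{W(y)}}{2de^c}+\sum_{v\in\mathcal T}(1-y_v).$$

We first check concavity. Along $e_u-e_v$,
$$W''=-4s^2(K_u^2+K_v^2),\qquad W'=F_v-F_u,\qquad F_v=sK_v-2s^2(1-2y_v)K_v^2.$$
Since $2s\theta=a\le2/5$, we have $F_v^2\preceq(1+a)^2s^2K_v^2\preceq2s^2K_v^2$. Thus $(W')^2\preceq2F_u^2+2F_v^2\preceq-W''$. In an eigenbasis of $W$, with eigenvalues $\lambda_i$,
$$(\operatorname{tr}e^W)''=\operatorname{tr}(e^WW'')+\sum_{i,j}(W'_{ij})^2\,\frac{e^{\lambda_i}-e^{\lambda_j}}{\lambda_i-\lambda_j}\le\operatorname{tr}\big(e^W(W''+(W')^2)\big)\le0.$$
Here the quotient is read as $e^{\lambda_i}$ when $\lambda_i=\lambda_j$, and it is always at most $(e^{\lambda_i}+e^{\lambda_j})/2$.

Since $K_v^2\preceq\theta K_v$ and $\sum_vx_vK_v\preceq(1+\xi)I$, we have $W(x)\preceq cI$. Hence $\Psi(x)\le3/4$, and so $\Psi(\mathbf 1_{\mathcal A})<1$. This forces $\mathcal T\subseteq\mathcal A$ and $-sE(\mathbf 1_{\mathcal A})\preceq(c+\ln(2d))I$. Dividing by $s$, and using $\ln(2d)/s=a$, proves the claim. ∎

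**Lemma 3.** *For any matroid, lines 1–3 of Algorithm 1 terminate after a number of matrix operations and greedy calls that is polynomial in $n,d,\gamma,\Delta$.*

*Proof.* Consider the potential
$$G(P)=\operatorname{tr}K_0-\ln\det K_0+\max_{\mathcal S\in\mathcal I}\sum_{v\in\mathcal S}h(\ell_v).$$
Since $\lambda-\ln\lambda\ge\max\{1,\lambda/2\}$, we always have $G\ge\max\{d,\operatorname{tr}K_0/2\}$. Since $h(\ell)\le\ell$, the initial value is at most $d+\Delta$. As long as $G\le d+\Delta$, every $x\in\mathcal P$ satisfies $\|E(x)\|_F\le\operatorname{tr}K_0+n+d\le R$.

*Line 2.* The vector $w(x)$ is the gradient of the concave quadratic
$$q(x)=\sum_vx_vh(\ell_v)-\frac\eta2\|E(x)\|_F^2,$$
whose values on $\mathcal P$ lie in $[-R,R]$. We use Frank–Wolfe steps from any basis. The greedy algorithm finds a basis $\mathcal S$ of maximum $w(x)$-weight. If $\mathcal S$ violates the condition in line 2, move $x$ the fraction $t=\zeta/n^2$ of the way to $\mathbf 1_{\mathcal S}$. This increases $q$ by at least $t\zeta-t^2n^2/2=\zeta^2/(2n^2)$. So line 2 takes $O(Rn^2/\zeta^2)$ steps.

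*Line 3.* Let $Z=-\eta E(x)$, so $\|Z\|_F\le1/2$, and let primes denote updated values. Concavity of $h$ gives $h(\ell_v')\le h(\ell_v)+\operatorname{tr}(ZK_v)=w_v$. The maximum in $G$ is attained at a basis, so line 2 implies
$$\max_{\mathcal S}\sum_{v\in\mathcal S}h(\ell_v')\le w^\top x+\zeta\le\max_{\mathcal S}\sum_{v\in\mathcal S}h(\ell_v)+\sum_vx_v\operatorname{tr}(ZK_v)+\zeta.$$
Moreover, $\operatorname{tr}K_0'=\operatorname{tr}K_0+\operatorname{tr}(ZK_0)$ and $-\ln\det(I+Z)\le-\operatorname{tr}Z+\|Z\|_F^2$. Adding these bounds gives
$$G(P')-G(P)\le\operatorname{tr}(ZE(x))+\|Z\|_F^2+\zeta\le-\frac{\eta\xi^2}2+\zeta\le-\zeta.$$
Hence $G\le d+\Delta$ throughout, and there are at most $\Delta/\zeta$ updates. ∎

**Lemma 4.** *For any matroid, when Algorithm 1 reaches line 4, every $\mathcal S\in\mathcal I$ satisfies*
$$\operatorname{tr}K_0+m(\mathcal S)<(1+\epsilon)d,\qquad|\mathcal S\cap\mathcal L|<\gamma.\tag{7}$$
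*If the matroid is $\gamma$-free, then line 5 leaves $\mathcal T$ unchanged.*

*Proof.* At line 4 we have $\|E(x)\|_F\le\xi$, so $|w_v-h(\ell_v)|\le\xi m_v/2$. In particular $w\ge0$. Put $\bar w_v=\min\{w_v,\theta\}$. Since $m_v=\min\{h(\ell_v),\theta\}$, we also have $|\bar w_v-m_v|\le\xi m_v/2$.

Let $r$ be the rank function, and let $\mathcal V_t=\{v:w_v>t\}$. The greedy formula for a maximum-weight independent set gives
$$\zeta\ge\max_{\mathcal S\in\mathcal I}w(\mathcal S)-w^\top x=\int_0^\infty\big(r(\mathcal V_t)-x(\mathcal V_t)\big)\,dt.$$
The integrand is non-negative, and its integral over $[0,\theta]$ is the corresponding gap for $\bar w$. Thus $\bar w(\mathcal S)\le\bar w^\top x+\zeta$, and so
$$(1-\xi/2)\,m(\mathcal S)\le(1+\xi/2)\,m^\top x+\zeta.$$
Also, $\operatorname{tr}K_0+m^\top x=d+\operatorname{tr}E(x)\le(1+\xi)d$. Therefore
$$\operatorname{tr}K_0+m(\mathcal S)\le\frac{(1+\xi/2)(1+\xi)d+\zeta}{1-\xi/2}\le(1+3\xi)d<(1+\epsilon)d=\gamma\theta.$$
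Each element of $\mathcal L$ has $m_v=\theta$, so ineq. (7) follows.

Now let the matroid be $\gamma$-free. Then ineq. (7) gives $|\mathcal L|<\gamma$. Suppose a basis misses some $v\in\mathcal T$. Adding $v$ creates a circuit, which has more than $\gamma$ elements and so contains some $v'\notin\mathcal L$. Exchanging $v'$ for $v$ gains
$$w_v-w_{v'}\ge\theta\ln(1+\epsilon)-\xi\theta\ge4\xi\theta.$$
By repeating this exchange, a basis that misses $j$ elements of $\mathcal T$ has weight at least $4j\xi\theta$ below the maximum. Averaging over a decomposition of $x$ into bases gives $\sum_{v\in\mathcal T}(1-x_v)\le\zeta/(4\xi\theta)\le1/4$. ∎

The last two lemmas serve the hardness proofs. They use the pruning idea of [20] and a Vandermonde encoding of subset sums, as in [21]. A *target list* consists of distinct positive integers $a_1,\dots,a_{2k}$ and integers $\tau_1,\dots,\tau_Q$. An index $i$ is *good* if $\tau_i$ is the sum of exactly $k$ of the $a_l$.

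**Lemma 5.** *Let $Q\ge2$ be constant or equal to $k^2$. Suppose that a polynomial-time algorithm, given any target list with sufficiently large $k$, outputs an index that is not the largest good index. Then P = NP.*

*Proof.* We solve Subset Sum with positive items. Process the items one at a time, and maintain a list of residual targets for the unprocessed items. Processing an item $b$ replaces each target $\tau$ by $\tau$ and $\tau-b$.

Let $b_1,\dots,b_k$ be the unprocessed items, and put $M=1+\sum_lb_l$. Drop all targets outside $[0,M)$. Use the $2k$ distinct integers $M3^l$ and $M3^l+b_l$, and encode $\tau$ as $\tau+M\sum_{l=1}^k3^l$. A subset with this sum takes exactly one integer from each pair. So the encoded target is good exactly when $\tau$ is attainable.

While the list has at least $Q$ entries, apply the algorithm to $Q$ of them and delete the entry it outputs. If the list contained an attainable target, it still does. The list thus has polynomial size throughout. When $k$ falls below a constant, finish by enumeration. ∎

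For a target list, define linear forms in $(t,y)\in\mathbb R^Q\times\mathbb R^{k-1}$ by
$$g_l(t,y)=\sum_{i=1}^Qt_i\,(a_l^k-\tau_ia_l^{k-1})+\sum_{j=0}^{k-2}y_ja_l^j,\qquad l=1,\dots,2k.$$

**Lemma 6.** *Fix $i$, and restrict to the subspace where $t_{i'}=0$ for all $i'\ne i$. Then $k$ of the forms have a non-zero common zero if and only if their numbers $a_l$ sum to $\tau_i$. In that case, their common zeros form a line spanned by an integer vector with $t_i=1$ and norm at most $2^{\mathrm{poly}}$. No other form $g_l$ vanishes on this line.*

*Proof.* A non-zero common zero is a non-zero polynomial $t_i(X^k-\tau_iX^{k-1})+\sum_jy_jX^j$ with the $k$ given roots. It must equal $t_i\prod_l(X-a_l)$ with $t_i\ne0$. Comparing coefficients proves the first two claims, and this polynomial has no further root. ∎

## Appendix C. Proof of Theorem 1

### A. Proof of part 1 (approximation performance)

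Since $\sigma<1$, we have $\sigma\ge\sigma^2\ge11/\gamma$, and so $\epsilon\le\sigma/100$. The number $a$ in Lemma 2 equals $\sqrt{2(1+\epsilon)}\,\sigma/4\le0.36\sigma$. Put $\nu=3\sigma/4$. Lemmas 2 and 4 give
$$K_0+\sum_{v\in\mathcal A}K_v\succeq(1-\nu)I,\qquad\mathcal T=\{v:\ell_v>(1+\epsilon)\theta\}\subseteq\mathcal A.\tag{8}$$
From $\epsilon\le\sigma/100$ and $\beta d<\gamma$ we also get
$$1-\nu\ge(1+\epsilon)^2(1-\sigma),\qquad1-\nu-\beta\theta\ge(1+\epsilon)^2\mu.\tag{9}$$

Fix $\mathcal S$ and $\mathcal B$, and define
$$N=\sum_{v\in\mathcal T\setminus\mathcal B}(1-u_v)\widehat H_v,\qquad D=(1-\nu)I-\sum_{v\in\mathcal A\cap\mathcal B}K_v,$$
$$Y=K_0+\sum_{v\in\mathcal S\cap\mathcal T}K_v+\sum_{v\in\mathcal S\setminus\mathcal T}\widehat H_v.$$
Since $\widehat H_v=K_v+(1-u_v)\widehat H_v$, ineq. (8) and the definitions give
$$\widehat J(\mathcal A\setminus\mathcal B)\succeq N+D,\qquad\widehat J(\mathcal S\setminus\mathcal B)\preceq N+Y.\tag{10}$$

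Every $v\notin\mathcal T$ has $\ell_v\le(1+\epsilon)m_v$. So ineq. (7) yields $\operatorname{tr}Y\le(1+\epsilon)^2d$.

The matrix subtracted in $D$ is positive semidefinite with trace at most $\beta\theta<1-\nu$. Hence $0\prec D\preceq I$, and
$$\lambda_{\min}(D)\ge1-\nu-\beta\theta,\qquad\det D\ge(1-\nu)^d\Big(1-\frac{\beta\theta}{1-\nu}\Big)\ge(1-\nu)^d\mu.$$

Lemma 1 with $c=(1+\epsilon)^2$, together with ineqs. (9) and (10), now gives ineqs. (4) and (5) for the transformed matrices. Both inequalities are invariant under congruence by $P^{-1/2}$.

For the ratios, let $\mathcal S$ be optimal for Problem 1. Then $f(\mathcal S\setminus\mathcal B)\ge f^\star$ whenever $|\mathcal B|\le\beta$. ∎

### B. Proof of part 2 (running time)

Since $\Delta$ is polynomial in the input size, Lemmas 2 and 3 bound the number of operations.

It remains to bound the precision. The inequality $G\le d+\Delta$ keeps the eigenvalues of $K_0$ in $[e^{-d-\Delta},2(d+\Delta)]$. On this range, the matrices, weights, and potentials above have magnitudes and local Lipschitz constants at most $2^{\mathrm{poly}}$. The progress bounds in Lemma 3, the conclusions of Lemma 4, and the bound $\Psi<1$ all have inverse-polynomial slack. It therefore suffices to store $P$, and to evaluate square roots, logarithms, and exponentials, with polynomially many bits. ∎

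## Appendix D. Proof of Theorem 2

### A. Proof of part 1 (below the threshold)

Take a Set Cover instance with $r$ elements and budget $k\le r$. Put
$$d=\beta=\big\lceil r\max\{3/\rho,\,1/(1-\rho)\}\big\rceil.$$
There are $2r+d_1$ *active* coordinates: $x_j,y_j$ for $j\le r$, and $z_l$ for $l\le d_1$. The prior is diagonal, with a small entry $\lambda$ on the active coordinates and $1$ on the others. All sensors have strength $1$, and their forms are:

- $y_j+ix_j$, for each $j$ and each $i=0,\dots,\beta$;
- $\beta+1$ copies of each $z_l$;
- $\sum_{j\in\mathcal U}x_j$, for each set $\mathcal U$ of the Set Cover instance.

Let $\alpha=(\beta+1)(r+d_1)+k$. This is at most $\rho\beta d$ for $d_1=0$, and at least $\rho\beta d$ for $d_1=d-2r$. The least $d_1$ with $\alpha\ge\rho\beta d$ therefore gives an instance of $\mathcal C(\rho)$.

Call a selection *safe* if, on every non-zero vector of the active space, at least $\beta+1$ selected forms are non-zero. Equivalently, the selected forms have full rank on the active space after every attack.

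Testing the unit vectors of $y_j$ and $z_l$ shows that a safe selection contains all sensors of the first two kinds. Testing the unit vector of $x_j$ shows that it contains a set covering $j$. So a safe selection of at most $\alpha$ sensors yields a cover of size at most $k$.

Conversely, a cover together with all sensors of the first two kinds is safe. A vector with some $z_l\ne0$ is seen by $\beta+1$ forms. A vector with two non-zero pairs $(x_j,y_j)$ is seen by at least $2\beta$ forms. A vector with exactly one non-zero pair is seen by all $\beta+1$ forms of that pair if $x_j=0$. Otherwise it is seen by at least $\beta$ of them and by a set of the cover.

Let $U=1+\operatorname{tr}H(\mathcal V)$. By ineqs. (3) and (6), for each of the three criteria, a safe selection has worst-case value at least $U^{-d}/d$. An unsafe selection has worst-case value at most $\lambda^{1/d}U$. For a suitable $\lambda=2^{-\mathrm{poly}}$, an algorithm with ratio $2^{-n}$ must return a safe selection whenever one exists. It therefore solves Set Cover. ∎

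### B. Proof of part 2 (determinant criterion)

The idea is to let the attacker expose a fraction $p/q\approx1/e$ of the coordinates. Which coordinates are exposed depends on the largest good index of a target list. A designer who beats $e^{-1/e}$ must give those coordinates more than their share of sensors.

Fix integers $1\le p<q$ with $(p/q)^{p/q}<e^{-1/e}+\delta$. Let $\mathcal U_1,\dots,\mathcal U_Q$ be the $p$-element subsets of $\{1,\dots,q\}$. Take a target list with $Q$ targets and large $k$.

*a) Construction.* The coordinates are $(t,y)$ as in Lemma 6, together with $q$ blocks of $b=k^2$ further coordinates each. Thus $d=qb+Q+k-1$. Let $X_i$ be the coordinate subspace of the blocks in $\mathcal U_i$, which has dimension $pb$.

Block $j$ *sees* its own coordinates and every $t_i$ with $j\in\mathcal U_i$. These are $s=b+\binom{q-1}{p-1}$ coordinates. Set
$$c=ps,\qquad M=(p+1)s+kc+d,\qquad\beta=pM+kc,\qquad\alpha=\lceil\rho\beta d\rceil.$$
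The set $\Omega$ of *strong* sensors, all of strength $L$, consists of:

- for each block, $M$ forms in the coordinates it sees, with coefficients $(1,l,\dots,l^{s-1})$ for $l=1,\dots,M$;
- $c$ copies of each form $g_l$.

Any $s$ forms of one block are linearly independent. In addition, each block coordinate has $\alpha$ *weak* sensors of strength $1$ that measure it alone. The prior is diagonal, with entry $1$ on the block coordinates, $\Gamma^{-i}$ on $t_i$, and $\Gamma^{-Q}$ on $y$. The integers $\Gamma$ and $L$ are chosen below. The instance belongs to $\mathcal C(\rho)$.

*b) Critical attacks.* Call $\mathcal B\subseteq\Omega$ *critical with index $i$* if it consists of all strong sensors of the blocks in $\mathcal U_i$ and all copies of $k$ forms $g_l$, where the other $k$ numbers $a_l$ sum to $\tau_i$. A critical set has exactly $\beta$ elements. One with index $i$ exists exactly when $i$ is good.

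For $\mathcal B\subseteq\Omega$ with $|\mathcal B|\le\beta$, let $Z(\mathcal B)$ be the common kernel of the forms in $\Omega\setminus\mathcal B$. We claim that $\dim Z(\mathcal B)\le pb+1$, with equality exactly when $\mathcal B$ is critical.

Call a block *open* if fewer than $s$ of its forms survive. All coordinates seen by a block that is not open vanish on $Z(\mathcal B)$. At most $p$ blocks are open, because $(p+1)(M-s)>\beta$. If fewer than $p$ are open, then $t=0$ on $Z(\mathcal B)$, and its dimension is at most $(p-1)b+k-1\le pb$.

Otherwise the open blocks form some $\mathcal U_i$, and $t_{i'}=0$ on $Z(\mathcal B)$ for all $i'\ne i$. At most $kc+p(s-1)<(k+1)c$ removals remain, so at least $k$ different forms $g_l$ survive. By Lemma 6, $Z(\mathcal B)\subseteq X_i\oplus Z'$, where $Z'$ is the common kernel of these forms in the $(t_i,y)$-space, and $\dim Z'\le1$.

Dimension $pb+1$ requires $Z'$ to be a line and $X_i\subseteq Z(\mathcal B)$. The first condition means that exactly $k$ different forms $g_l$ survive and that their numbers sum to $\tau_i$. The second means that no form of an open block survives. These removals use the whole budget, so $\mathcal B$ is critical. Conversely, a critical set has $Z(\mathcal B)=X_i\oplus Z'$ with $Z'$ a line. This proves the claim.

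*c) Choice of scales.* Let $G_{\mathcal B}=H(\Omega\setminus\mathcal B)/L$, an integer matrix. For a set $\mathcal F$ of weak sensors, consider
$$\det\big(LG_{\mathcal B}+J(\mathcal F)\big).\tag{11}$$
This is a polynomial in $L$ with non-negative coefficients and degree $d-\dim Z(\mathcal B)$. Its leading coefficient is $\operatorname{pdet}(G_{\mathcal B})$ times the determinant of the compression of $J(\mathcal F)$ to $Z(\mathcal B)$. Here $\operatorname{pdet}$ is the product of the non-zero eigenvalues, which for $G_{\mathcal B}$ is a positive integer.

Put $d_0=d-pb-1$. If $\mathcal B$ is critical with index $i$, the leading term of (11) is
$$L^{d_0}\,\kappa(\mathcal B)\prod_e(1+n_e),\qquad\kappa(\mathcal B)=\operatorname{pdet}(G_{\mathcal B})\,z^\top H_0z.$$
The product runs over the coordinates $e$ of $X_i$, the number $n_e$ counts the sensors of $\mathcal F$ on $e$, and $z$ is a unit vector spanning $Z'$.

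By Lemma 6, there is an integer $\Theta=2^{\mathrm{poly}}$, independent of $\Gamma$ and $L$, such that $\Theta^{-1}\Gamma^{-i}\le\kappa(\mathcal B)\le\Theta\Gamma^{-i}$. Take $\Gamma=\Theta^2(\alpha+1)^d$.

Assume that a good index exists, since otherwise any output satisfies Lemma 5. Let $i^\star$ be the largest one. Let $\mathcal B_0$ minimize $\kappa$ among the critical sets with index $i^\star$, and put $\kappa_0=\kappa(\mathcal B_0)$. Every critical set with a smaller index has $\kappa\ge(\alpha+1)^d\kappa_0$.

All non-zero coefficients of the polynomials (11) lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. So we can choose $L=2^{\mathrm{poly}}$, without knowing $i^\star$, such that:

- each of these polynomials is at most twice its leading term;
- each one of degree greater than $d_0$ is at least $L^{d_0}\kappa_0(\alpha+1)^d$.

*d) The optimal value.* Select $\Omega$ and $n_0=\lfloor(\alpha-|\Omega|)/(pb)\rfloor$ weak sensors on each coordinate of $X_{i^\star}$. Consider any attack. If its strong part is not critical, then the degree of (11) exceeds $d_0$. If its strong part is critical, then no weak sensor is removed, and the index is $i^\star$ or smaller. In every case the determinant is at least
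$$L^{d_0}\kappa_0\,n_0^{pb}.\tag{12}$$

*e) The algorithm's value.* Let $\mathcal A$ be the algorithm's selection. Output an index $i$ for which $\mathcal A$ has the fewest weak sensors on $X_i$. By averaging, there are at most $p\alpha/q$ of them.

Suppose $i=i^\star$. By the inequality of arithmetic and geometric means, the attack $\mathcal B_0\cap\mathcal A$ leaves determinant at most $2L^{d_0}\kappa_0(1+\alpha/(qb))^{pb}$. Comparing with (12), the ratio of $\mathcal A$ is at most
$$2^{1/d}\left(\frac{1+\alpha/(qb)}{n_0}\right)^{pb/d}.$$
As $k\to\infty$, we have $|\Omega|\le q\beta=o(\alpha)$, $\alpha/b\to\infty$, and $pb/d\to p/q$. So this bound tends to $(p/q)^{p/q}<e^{-1/e}+\delta$.

An algorithm with ratio $e^{-1/e}+\delta$ therefore yields $i\ne i^\star$ for all large $k$. Lemma 5 gives P = NP. ∎

### C. Proof of part 3 (error criteria)

*a) Construction.* Take a target list with $Q=k^2$. The coordinates are $(t,y)$, so $d=Q+k-1$. Set
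$$\beta=d+k,\qquad\alpha=\lceil\rho\beta d\rceil,\qquad\Gamma=\alpha d^2,\qquad\omega=\alpha-dQ\ge(\rho-1)\beta d.$$
The prior is diagonal, with entry $\Gamma^{-i}$ on $t_i$ and $1$ on $y$. The sensors are:

- $d$ strong copies of each form $t_i$, of strength $L$;
- one strong copy of each form $g_l(t,\Lambda y)$, of strength $L$;
- $\alpha$ weak copies of each form $t_i$, of strength $\Gamma^{-i}$.

Choose an integer $\Lambda=2^{\mathrm{poly}}$ such that every spanning vector $(e_i,\bar y)$ in Lemma 6 has $\|\bar y/\Lambda\|^2\le\Gamma^{-Q}$. Then, by ineq. (6), choose $L=2^{\mathrm{poly}}\ge1$ such that every set of strong sensors of full rank has information at least $I$.

*b) The algorithm's value.* Given the algorithm's selection $\mathcal A$, output an index $i$ for which $\mathcal A$ has the fewest sensors with form $t_i$, counting strong and weak ones together. There are at most $\alpha/Q=d+\omega/Q$ of them. Suppose $i$ is the largest good index.

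By Lemma 6, $k$ of the forms $g_l(t,\Lambda y)$ vanish on a vector $z=(e_i,\bar y/\Lambda)$. Let the attacker remove the selected sensors among the other $k$. Let it also remove $d$ selected sensors with form $t_i$, strong ones first, or all of them if there are fewer. No surviving strong sensor sees $z$, and $\|z\|\ge1$. So the remaining information matrix $J$ satisfies
$$\Phi_A(J)\le\Phi_E(J)\le z^\top Jz\le\Gamma^{-i}(\omega/Q+2).\tag{13}$$

*c) The optimal value.* Select all strong sensors and $\omega-2k$ weak copies of $t_i$. Put $\omega'=\omega-2k-\beta$, which is positive for large $k$. Consider any attack. Since $2d>\beta$, at most one form $t_{i'}$ loses all its strong copies. If none does, then $J\succeq I$.

If $i'>i$, then $i'$ is not good, and at least $k$ forms $g_l$ survive. By Lemma 6 the surviving strong sensors have full rank, so again $J\succeq I$.

If $i'\le i$, then $J$ dominates a diagonal matrix with entry $\Gamma^{-i}\omega'$ on $t_{i'}$ and $1$ elsewhere. For $i'=i$ this entry comes from the weak sensors. For $i'<i$ it comes from the prior, because $\Gamma\ge\omega'$.

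In every case $\operatorname{tr}(J^{-1})\le d+\Gamma^i/\omega'\le(1+1/d)\Gamma^i/\omega'$. Thus
$$\Phi_E(J)\ge\Phi_A(J)\ge\frac{\Gamma^{-i}\omega'}{1+1/d}.\tag{14}$$

As $k\to\infty$, we have $\omega/Q\to\infty$, $\omega'/\omega\to1$, and $Q/d\to1$. By ineqs. (13) and (14), the ratio of $\mathcal A$ is at most $(1+o(1))/d$. So for large $k$, an algorithm with ratio $(1+\delta)/d$ never leads to the largest good index. Lemma 5 gives P = NP. ∎

## Appendix E. Proof of Theorem 3

### A. Proof of part 1 (partition attacks)

Let there be $p$ parts. For claim (a), run Algorithm 1 on each $\mathcal V_i$, with the uniform matroid of rank $\alpha_i$, parameter $\gamma=\alpha_i$, and prior $H_0/p$. Summing ineq. (5) over the parts proves the claim.

For claim (b), we use two stages, like the bait construction of [1].

*First stage.* Run Algorithm 1 on each $\mathcal V_i$, with the uniform matroid of rank $\gamma_i=\lfloor\delta\alpha_i\rfloor$, parameter $\gamma_i$, and prior $H_0/p$. Let $\mathcal Y_i$ and $P_i$ be the results, and put $\mathcal A_1=\bigcup_i\mathcal Y_i$. For large $C$ we have $\mu(\gamma_i,\beta_i)\ge1/2$ and $2\beta_id/\gamma_i\le\delta$.

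Fix $\mathcal B\in\mathcal I'$. By ineq. (8), every $v\in\mathcal V_i\setminus\mathcal Y_i$ has $\operatorname{tr}(P_iH_v)\le2d/\gamma_i$. Together with ineqs. (9) and (10), this gives
$$H\big((\mathcal B\cap\mathcal V_i)\setminus\mathcal Y_i\big)\preceq\delta P_i^{-1}\preceq2\delta\big(H_0/p+H(\mathcal Y_i\setminus\mathcal B)\big).$$
Summing over the parts,
$$H(\mathcal B\setminus\mathcal A_1)\preceq2\delta\,J(\mathcal A_1\setminus\mathcal B).\tag{15}$$

*Second stage.* Run Algorithm 1 on $\mathcal V\setminus\mathcal A_1$, with capacities $\alpha_i-\gamma_i$, parameter $\gamma=\min_i(\alpha_i-\gamma_i)$, and prior $H_0$. For large $C$ we have $\sigma(\gamma)\le\delta$. Let $\mathcal A_2$ be the output, and return $\mathcal A=\mathcal A_1\cup\mathcal A_2$. The notation below refers to this second run.

Fix $\mathcal S\in\mathcal I$, and put $\mathcal S'=\mathcal S\setminus\mathcal A_1$. Keeping up to $\alpha_i-\gamma_i$ elements of $\mathcal S'$ with the largest $m_v$ in each part retains at least $(1-\delta)m(\mathcal S')$. So ineq. (7) gives $\operatorname{tr}K_0+m(\mathcal S')\le(1+\epsilon)d/(1-\delta)$.

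Define $Y$ for $\mathcal S'$ as in Appendix C. Apply Lemma 1 with
$$N=\widehat H(\mathcal A_1\setminus\mathcal B)+\sum_{v\in\mathcal T}(1-u_v)\widehat H_v,\qquad D=(1-\nu)I,\qquad c=\frac{(1+\epsilon)^2}{1-\delta}.$$
We have $\widehat J(\mathcal S\setminus\mathcal B)\preceq N+Y$ and $\widehat J((\mathcal A_1\setminus\mathcal B)\cup\mathcal A_2)\succeq N+D$. With ineq. (9), this yields
$$\Phi_D\big(J((\mathcal A_1\setminus\mathcal B)\cup\mathcal A_2)\big)\ge(1-\delta)^2e^{-1/e}\,\Phi_D(J(\mathcal S\setminus\mathcal B)).$$
By ineq. (15), the matrix on the left is at most $(1+2\delta)J(\mathcal A\setminus\mathcal B)$. Finally, $(1-\delta)^2/(1+2\delta)\ge1-4\delta$. ∎

### B. Proof of part 2 (arbitrary matroids)

Run lines 1–3 of Algorithm 1 with parameter $\gamma$, obtaining $P$ and $x$. For $y\in\mathcal P$, define $X(y)=H_0+\sum_vy_vu_vH_v$. The three criteria are concave, so convex programming finds $y\in\mathcal P$ that maximizes $\Phi(X(y))$ within the factor $1-\delta$.

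Let $\mathcal S\in\mathcal I$. By ineq. (7), $|\mathcal S\cap\mathcal L|<\gamma$, and $u_v=1$ for $v\notin\mathcal L$. Extending $\mathcal S$ to a basis shows that
$$\Phi(X(y))\ge(1-\delta)f(\mathcal S\setminus\mathcal L)\ge(1-\delta)\min_{|\mathcal B|\le\gamma}f(\mathcal S\setminus\mathcal B).\tag{16}$$

Put $z=(1-\delta)y+\delta x$. Then $X(z)\succeq(1-\delta)X(y)$ and $X(z)\succeq\delta X(x)\succeq(\delta/2)P^{-1}$. Define
$$K_0'=X(z)^{-1/2}H_0X(z)^{-1/2},\qquad K_v'=u_vX(z)^{-1/2}H_vX(z)^{-1/2}.$$
These satisfy $K_0'+\sum_vz_vK_v'=I$ and $\operatorname{tr}K_v'\le\theta'=2\theta/\delta$. For large $C$, we have $2\sqrt{2\theta'\ln(2d)}\le\delta$ and $\beta\theta'\le\delta$.

Apply Lemma 2 to these matrices and to $z$, with $\xi=0$ and $\mathcal T=\emptyset$. It gives a basis $\mathcal A$ with $X(\mathbf 1_{\mathcal A})\succeq(1-\delta)X(z)$. For every $\mathcal B$ with $|\mathcal B|\le\beta$,
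$$J(\mathcal A\setminus\mathcal B)\succeq X(\mathbf 1_{\mathcal A})-\sum_{v\in\mathcal A\cap\mathcal B}u_vH_v\succeq(1-2\delta)X(z)\succeq(1-2\delta)(1-\delta)X(y).$$
Combining this with ineq. (16) and $(1-2\delta)(1-\delta)^2\ge1-4\delta$ completes the proof. ∎
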